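\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\title{\bf A sharp correlation inequality for balls and nonsymmetric
convex sets under radial measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\L{\mathcal{L}}
\def\d{\textup{d}}
\def\dist{\textup{dist}}
\def\conv{\textup{conv}}
\def\inn{\textup{int}\,}
\def\ra{\rightarrow}
\def\<{\langle}
\def\>{\rangle}
\def\fin{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a rotationally invariant probability measure on $\R^d$,
$d\geq2$, with a positive continuous density. We prove that, among all
convex sets of given measure, a half-space has the smallest
intersection with a given Euclidean ball, whether or not the ball is
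centered at the origin. We also find a minimizer when the signed
distance from the origin to the boundary of the convex set is
prescribed. This contains and sharpens the correlation inequality of
Lim and Luo for convex sets containing the origin. Finally, half-spaces
are minimizers against a convex body $B$, for every such $\mu$, if and
only if every sphere centered at the origin meets $B$ in a cap.
\end{abstract}

\section{Introduction}

Denote by $\gamma_d$ the standard Gaussian measure on $\R^d$. The
Gaussian correlation inequality
  \begin{equation}\label{correl}
  \gamma_d(A\cap B)\geq\gamma_d(A)\gamma_d(B)
  \end{equation}
for symmetric convex sets $A,B$ was proved by Royen \cite{Royen}; the
case where $B$ is an ellipsoid is due to Harg\'e \cite{Harge}. For
nonsymmetric sets some hypothesis on their position is needed. Szarek
and Werner \cite{SW} treated a convex set and a strip with matching
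barycenters. Cordero-Erausquin \cite{Cordero} treated a centered ball
and a convex set whose isometries have only the origin as a common
fixed point. Nakamura and Tsuji \cite{NT} recently proved
\eqref{correl} for any two convex sets with the same Gaussian
barycenter, and Courtade \cite{Courtade} gave a stochastic proof and a
tilted version for centered sets. In a related direction, Fogarty
\cite{Fogarty} extended Anderson's comparison of Gaussian measures to
nonsymmetric convex sets of measure at least $1/2$.

When $B$ is a ball the measure need not be Gaussian. Call a probability
measure $\d\mu=\rho(|x|)\,\d x$ \emph{radial} if $\rho$ is positive and
continuous. Lim and Luo \cite[Theorem 1.1]{LL} showed that for every
radial $\mu$,
  \begin{equation}\label{LL}
  \mu(A\cap B)\geq\mu(A)\mu(B)\quad\mbox{if $A$ is convex, $0\in A$,
  and $B$ is a ball centered at $0$.}
  \end{equation}
Neither condition of position can simply be dropped. In this note we
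remove both, and determine the best lower bound that takes the place of
the product.

Throughout, $d\geq2$, and convex sets are closed but may be unbounded.
We write $S$ for the unit sphere, $D_r$ for the closed ball of radius
$r$ centered at $0$, and $e_1$ for the first coordinate vector. After a
rotation, any ball has its center at $-ce_1$ with $c\geq0$.

\begin{theorem}\label{thm-1}
Let $\mu$ be a radial measure and $B$ a ball with center $-ce_1$,
$c\geq0$. Let $A$ be a convex set with $0<\mu(A)<1$, and let
$H=\{x_1\geq a\}$ be the half-space with $\mu(H)=\mu(A)$. Then
  \begin{equation}\label{main}
  \mu(A\cap B)\geq\mu(H\cap B).
  \end{equation}
Suppose that $\partial H$ meets the interior of $B$. Then equality holds
if and only if $A=H$ (when $c>0$), or $A$ is a rotation of $H$ (when
$c=0$).
\end{theorem}

Knowledge of the position of $A$ improves the bound. For a convex set
$A\neq\R^d$ with nonempty interior, put $s(A)=\dist(0,\partial A)$ if
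$0\in A$, and $s(A)=-\dist(0,A)$ otherwise. For $s\leq0$ and
$0\leq\beta\leq\pi/2$, consider the circular cone
  $$C(s,\beta)=\big\{|s|e_1+\lambda u:\ \lambda\geq0,\ u\in S,\
  \angle(u,e_1)\leq\beta\big\}.$$
For $s>0$ and $-\pi/2\leq\beta\leq\pi/2$, let
  $$C(s,\beta)=\big\{x:\ \<x,v\>\leq s\ \mbox{ for all } v\in S
  \mbox{ with }\angle(v,-e_1)\leq\pi/2-\beta\big\}.$$
The latter set is $D_s+C(0,\beta)$ if $\beta\geq0$, and the convex hull
of $D_s$ and a point if $\beta<0$. For every $s$, the sets $C(s,\beta)$
increase with $\beta$, starting from a ray or from $D_s$ and ending at
the half-space $\{x_1\geq-s\}$. Since $A$ lies in a rotation of
$\{x_1\geq-s(A)\}$, and contains $D_{s(A)}$ when $s(A)>0$, there is a
$\beta$ with $\mu(C(s(A),\beta))=\mu(A)$.

\begin{theorem}\label{thm-2}
Let $\mu,A,B,H$ be as in Theorem \ref{thm-1}, and let
$C=C(s(A),\beta)$ satisfy $\mu(C)=\mu(A)$. Then
  $$\mu(A\cap B)\geq\mu(C\cap B)\geq\mu(H\cap B).$$
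\end{theorem}

As $s(C)=s(A)$, the first bound is the best one in terms of $\mu(A)$
and $s(A)$. If $B$ is centered and $s(A)=0$, it equals $\mu(A)\mu(B)$.
If $B$ is centered and $s(A)>0$, it is strictly larger (see Remark
\ref{rem-1}). Thus Theorem \ref{thm-2} contains \eqref{LL}, and improves
it whenever the origin is an interior point of $A\neq\R^d$.

Our last theorem says how far one can go beyond balls. A \emph{convex
body} is a compact convex set with nonempty interior. A \emph{cap} is
the intersection of a sphere with a closed half-space; it may be empty,
a point, or the whole sphere.

\begin{theorem}\label{thm-3}
For a convex body $B\subset\R^d$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] For every radial measure $\mu$ and every convex set $A$
with $0<\mu(A)<1$, there is a half-space $H$ such that $\mu(H)=\mu(A)$
and $\mu(H\cap B)\leq\mu(A\cap B)$.
\item[\rm(b)] Every sphere centered at the origin meets $B$ in a cap.
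\end{itemize}
\end{theorem}

The axis of the cap in (b) is allowed to depend on the sphere. Besides
balls, examples include the convex bodies cut from a centered ball by a
half-space. The only symmetric bodies satisfying (b) are the centered
balls. In particular (a) fails for every other centered ellipsoid. We do
not discuss the product measures of \cite[Theorem 1.2]{LL}.

The proofs rest on a comparison of spherical sections (Lemma
\ref{lem-2}): if a convex set covers at least as much of a sphere as a
half-space does, then the same is true on every smaller concentric
sphere. For half-spaces containing the origin this idea goes back to
Landau and Shepp \cite{LS}, who used the isoperimetric inequality on the
sphere. The case $s>0$ of Lemma \ref{lem-1} follows their method, which
suffices for \eqref{main} when $B$ is centered and $\mu(A)\geq1/2$. De
and Servedio \cite{DS} gave non-sharp estimates for the decay of the
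sections of a convex set containing a centered ball. When $0\notin A$
the sections may grow with the radius, and a lower bound on their
boundary is of no use. For this case we project from the point of $A$
nearest to the origin, and show that the Jacobians of the projections
have a monotone ratio. For $\mu=\gamma_d$ one could also approach
\eqref{main} by Ehrhard's symmetrization \cite{Ehrhard}. Its analogue
for radial measures is shown in \cite{BMZ} to preserve convexity under a
concavity condition on the measure; no such condition is needed here.

Theorems \ref{thm-1} and \ref{thm-2} are proved in Section 2, and
Theorem \ref{thm-3} in Section 3. In Section 4 we deduce that the least
Gaussian covariance between a convex set and a centered ball is
$-(2\pi\sqrt{2{\rm e}d}\,)^{-1}+O(1/d)$.

\section{Proof of Theorems \ref{thm-1} and \ref{thm-2}}

Both theorems will follow from an inequality valid for an arbitrary
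convex set $B$, Theorem \ref{thm-general} below. Let $\sigma$ be the
uniform probability measure on $S$. For a Borel set $E\subset\R^d$ and
$r>0$, put
  $$E_r=\{\theta\in S:r\theta\in E\},\qquad \alpha_E(r)=\sigma(E_r).$$
(The symbol $D_r$ always denotes the ball.) The function $\alpha_E$ does
not change when $E$ is rotated. If $\nu$ is the law of $|x|$ under a
radial measure $\mu$, then $\nu$ has a positive density on $(0,\infty)$
and
  $$\mu(E)=\int_0^\infty\alpha_E\,\d\nu.$$
For every closed half-space $H$ we have
  \begin{equation}\label{hull}
  \conv(H\cap rS)=H\cap D_r,
  \end{equation}
because each point of $H\cap D_r$ lies on a chord parallel to
$\partial H$.

We shall use the isoperimetric inequality of L\'evy and Schmidt (see
\cite{FLM}). It states that if $F\subset S$ is closed and nonempty, and
$\sigma(F)$ is at least the measure of a cap of angular radius
$\psi\geq0$, then the closed $\varepsilon$-neighborhood of $F$ in $S$
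has at least the measure of a cap of angular radius
$(\psi+\varepsilon)\wedge\pi$.

\begin{lemma}\label{lem-1}
Let $A\neq\R^d$ be a convex set with nonempty interior, $s=s(A)$, and
$C=C(s,\beta)$ for any admissible $\beta$. Then
\begin{itemize}
\item[\rm(i)] each $C_r$ is a cap with center $e_1$;
\item[\rm(ii)] if $\alpha_A(R)\geq\alpha_C(R)$ and $\alpha_A(R)>0$, then
$\alpha_A(r)\geq\alpha_C(r)$ for all $0<r<R$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} \emph{Case $s\leq0$.} Put $\delta=|s|$. After
rotating $A$, we may assume that $\delta e_1\in A\subset\{x_1\geq
\delta\}$. For $r\leq\delta$ the set $C_r$ is empty or equal to
$\{e_1\}$, and there is nothing to prove. Let $r>\delta$. For $u\in S$
with first coordinate $t$, the ray $\{\delta e_1+\lambda u:\lambda\geq
0\}$ meets $rS$ exactly once, at
  $$\lambda=\lambda_r(t)=w_r(t)-\delta t,\qquad\mbox{where }\
  w_r(t)=\sqrt{r^2-\delta^2+\delta^2t^2}.$$
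The map $T_r(u)=(\delta e_1+\lambda_r(t)u)/r$ is a diffeomorphism of
$S$. It fixes $e_1$ and commutes with the orthogonal maps fixing $e_1$.
Hence it sends the cap $V=\{u_1\geq\cos\beta\}$ onto a cap with center
$e_1$. Since $C_r=T_r(V)$, this proves (i).

The cosine of the angle between the ray and the normal to $rS$ is
$\<u,T_r(u)\>=w_r(t)/r$. Therefore the Jacobian of $T_r$ is
  $$J_r(t)=\Big(\frac{\lambda_r(t)}{r}\Big)^{d-1}\frac{r}{w_r(t)}.$$
From $w_r'=\delta^2t/w_r$ and $\lambda_r'=-\delta\lambda_r/w_r$ we get
  \begin{equation}\label{jacobian}
  \frac{\d}{\d t}\log J_r(t)=-\frac{(d-1)\delta}{w_r(t)}
  -\frac{\delta^2t}{w_r(t)^2}.
  \end{equation}
For $t\geq0$ the right hand side is nondecreasing in $r$. Consequently,
for $\delta<r<R$, the ratio $q=J_r/J_R$ is nonincreasing on $[0,1]$.

Let $U=T_R^{-1}(A_R)$. Since $A\subset\{x_1\geq\delta\}$, we have
$U\subset\{u_1\geq0\}$. Since $A$ is convex and contains $\delta e_1$,
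we have $T_r(U)\subset A_r$. Moreover $q(u_1)\geq q(\cos\beta)$ on
$U\setminus V$, and $q(u_1)\leq q(\cos\beta)$ on $V\setminus U$. It
follows that
  \begin{align*}
  \alpha_A(r)-\alpha_C(r)
  &\geq\int_S({\bf 1}_U-{\bf 1}_V)(u)\,q(u_1)J_R(u_1)\,\d\sigma(u)\\
  &\geq q(\cos\beta)\int_S({\bf 1}_U-{\bf 1}_V)(u)\,J_R(u_1)\,\d\sigma(u)
  =q(\cos\beta)\big(\alpha_A(R)-\alpha_C(R)\big),
  \end{align*}
which gives (ii).

\smallskip

\emph{Case $s>0$.} For $r\leq s$ we have $A_r=C_r=S$. For $r>s$, the
point $r\theta$ lies outside $C$ exactly when
$\angle(\theta,-e_1)<\pi/2-\beta+\arccos(s/r)$. Thus
  \begin{equation}\label{section}
  C_r=\big\{\theta\in S:\angle(\theta,e_1)\leq\beta+\arcsin(s/r)\big\},
  \end{equation}
and (i) holds.

Let $s<r<R$ and $\varepsilon=\arcsin(s/r)-\arcsin(s/R)$. We claim that
$A_r$ contains the closed $\varepsilon$-neighborhood of $A_R$. Take
$\theta\in A_R$ and $\theta'\in S\setminus A_r$. There are $v\in S$ and
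$h$ with $A\subset\{\<x,v\>\leq h\}$ and $r\<\theta',v\>>h$. As
$D_s\subset A$, we have $s\leq h<r$. Then
$\angle(\theta,v)\geq\arccos(h/R)$ and $\angle(\theta',v)<\arccos(h/r)$,
so that
  $$\angle(\theta,\theta')>\arcsin(h/r)-\arcsin(h/R)\geq\varepsilon,$$
because the middle expression increases with $h$. This proves the claim.
The set $A_R$ is nonempty, and its measure is at least that of a cap of
radius $(\beta+\arcsin(s/R))\vee0$. Now (ii) follows from the
isoperimetric inequality and \eqref{section}. \fin

\begin{lemma}\label{lem-2}
Let $0<r<R$.
\begin{itemize}
\item[\rm(i)] If $A$ is convex, $H$ is a half-space and
$\alpha_A(R)\geq\alpha_H(R)$, then $\alpha_A(r)\geq\alpha_H(r)$.
\item[\rm(ii)] If $A,B$ are convex and $\alpha_A(R)+\alpha_B(R)\geq1$,
then $\alpha_A(r)+\alpha_B(r)\geq1$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) We may take $H=\{x_1\geq a\}$. If
$\alpha_H(R)=0$ then $\alpha_H(r)=0$, and if $\alpha_A(R)=1$ then
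$D_R\subset A$. So assume $0<\alpha_A(R)<1$. Then $A$ has nonempty
interior, and $s=s(A)$ satisfies $|s|<R$. The quantity
$\alpha_{C(s,\beta)}(R)$ is continuous in $\beta$. It vanishes for the
smallest admissible $\beta$, and is at least $\alpha_A(R)$ for
$\beta=\pi/2$. Choose $C=C(s,\beta)$ with $\alpha_C(R)=\alpha_A(R)$.

By Lemma \ref{lem-1}(i), $C_R$ and $H_R$ are concentric caps, so
$H_R\subset C_R$. The convexity of $C$ and \eqref{hull} give
$H\cap D_R\subset C$. Hence, by Lemma \ref{lem-1}(ii),
$\alpha_A(r)\geq\alpha_C(r)\geq\alpha_H(r)$.

(ii) Choose a half-space $H$ with $\alpha_H(R)=\alpha_A(R)$, and let
$H'$ be the closure of its complement. Then $\alpha_{H'}=1-\alpha_H$, so
$\alpha_B(R)\geq\alpha_{H'}(R)$. Apply (i) to the pairs $(A,H)$ and
$(B,H')$, and add the results. \fin

\medskip

Given a radial measure $\mu$ and convex sets $C,B$, define
  $$\Lambda(C,B)=\int_0^\infty(\alpha_C+\alpha_B-1)_+\,\d\nu.$$
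If $C_r$ and $B_r$ are caps with opposite centers for every $r$, then
$\Lambda(C,B)=\mu(C\cap B)$.

\begin{theorem}\label{thm-general}
Let $\mu$ be a radial measure and $A$ a convex set with $0<\mu(A)<1$.
Let $C$ be either a half-space or a set $C(s(A),\beta)$, and assume that
$\mu(C)=\mu(A)$. Then for every convex set $B$,
  $$\mu(A\cap B)\geq\Lambda(C,B).$$
\end{theorem}

\noindent{\bf Proof.} With the convention $\sup\emptyset=0$, put
  $$r_0=\sup\{R:\alpha_A(R)>\alpha_C(R)\},\qquad
  r_1=\sup\{R:\alpha_C(R)+\alpha_B(R)\geq1\}.$$
By Lemma \ref{lem-2}(i) or Lemma \ref{lem-1}(ii), we have
$\alpha_A\geq\alpha_C$ on $(0,r_0)$, while $\alpha_A\leq\alpha_C$ on
$(r_0,\infty)$. By Lemma \ref{lem-2}(ii),
  $$\Lambda(C,B)=\int_0^{r_1}(\alpha_C+\alpha_B-1)\,\d\nu.$$
For every $t\in[0,\infty]$ we have the two elementary bounds
  \begin{align}
  \mu(A\cap B)&\geq\int_0^{t}(\alpha_A+\alpha_B-1)\,\d\nu,\label{in}\\
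  \mu(A\setminus B)&\leq\int_0^{t}(1-\alpha_B)\,\d\nu
  +\int_{t}^\infty\alpha_A\,\d\nu.\label{out}
  \end{align}
Take $t=r_1$. If $r_1\leq r_0$, then $\alpha_A\geq\alpha_C$ on
$(0,r_1)$, and \eqref{in} gives the result. If $r_1>r_0$, then
$\alpha_A\leq\alpha_C$ on $(r_1,\infty)$, and \eqref{out} gives
$\mu(A\setminus B)\leq\mu(C)-\Lambda(C,B)$. Since $\mu(C)=\mu(A)$, this
is again the result. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm-1}.} Let $\varrho$ be the radius
of $B$, so that
  $$B=\{x:|x|^2+2cx_1+c^2\leq\varrho^2\}.$$
Each $B_r$ is a cap with center $-e_1$, and each $H_r$ is a cap with
center $e_1$. Hence $\Lambda(H,B)=\mu(H\cap B)$, and \eqref{main}
follows from Theorem \ref{thm-general}.

Suppose now that $\partial H$ meets $\inn B$ and that equality holds in
\eqref{main}. Then $|a+c|<\varrho$, so
$t=\sqrt{\varrho^2-c^2-2ca}$ is well defined and $t>|a|$. From the
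formula for $B$ we see that $H_r\cup B_r=S$ for $r<t$, and
$H_r\cap B_r=\emptyset$ for $r>t$. Thus \eqref{in} and \eqref{out}
become equalities when $A$ is replaced by $H$.

If $\alpha_A(t)<\alpha_H(t)$, then Lemma \ref{lem-2}(i) gives
$\alpha_A<\alpha_H$ on $(t,\infty)$. By \eqref{out} this yields
$\mu(A\setminus B)<\mu(H\setminus B)$, a contradiction. So
$\alpha_A(t)\geq\alpha_H(t)$, and by the same lemma
$\alpha_A\geq\alpha_H$ on $(0,t)$. Now \eqref{in} forces
  \begin{equation}\label{equal}
  \alpha_A=\alpha_H\quad\mbox{a.e. on }(0,t).
  \end{equation}

We claim that $s(A)\leq-a$. Assume $s(A)>-a$. If $s(A)>0$, then
$\alpha_A=1>\alpha_H$ on the nonempty interval
$\big((-a)\vee0,\,s(A)\wedge t\big)$. If $s(A)\leq0$, then
$a>\dist(0,A)$, so $\inn A$ meets $\inn D_a$, and $\alpha_A>0=\alpha_H$
on a subinterval of $(0,a)$. Both cases contradict \eqref{equal}. Hence
$A$ is contained in a half-space $\{\<x,u\>\geq a\}$ with $u\in S$. The
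two closed sets have the same measure and $\rho>0$, so they coincide.

If $c=0$, every $u$ gives equality. If $c>0$, equality requires
$\alpha_{A\cap B}=(\alpha_H+\alpha_B-1)_+$ almost everywhere. Both sides
are continuous, so this holds at $r=t$, where the right hand side is
zero. The cap $A_t$ has the same measure as $H_t$, which is the closure
of $S\setminus B_t$. Therefore $A_t=H_t$. As $t>|a|$, we conclude that
$u=e_1$. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm-2}.} By Lemma \ref{lem-1}(i),
$\Lambda(C,B)=\mu(C\cap B)$. So the first inequality is Theorem
\ref{thm-general}, and the second is Theorem \ref{thm-1} applied to $C$.
\fin

\begin{remark}\label{rem-1}
For $B=D_\varrho$ we have
  $$\mu(C\cap B)-\mu(C)\mu(B)=\int_0^\varrho\int_\varrho^\infty
  \big(\alpha_C(r)-\alpha_C(R)\big)\,\d\nu(R)\,\d\nu(r).$$
If $s=0$, then $\alpha_C$ is constant and the integral vanishes. If
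$s>0$, then by \eqref{section} $\alpha_C$ is nonincreasing and not
constant, so the integral is positive.
\end{remark}

\begin{remark}
Let $F\subset S$ be closed, and let $F^*$ be a cap with
$\sigma(F^*)=\sigma(F)$. Lemma \ref{lem-2}(i) and \eqref{hull} show that
$\conv F$ covers at least as much of each sphere $rS$ as $\conv F^*$
does. In particular, among closed subsets of the sphere with given area,
caps have the convex hull of least volume.
\end{remark}

\section{Proof of Theorem \ref{thm-3}}

Fix a convex body $B$. We look for half-spaces whose complement lies in
$B$ inside a given sphere, and which avoid $B$ outside it. For $r>0$,
let $\L(r)$ be the set of affine functions $\ell(x)=\<x,u\>-b$, with
$(u,b)\in\R^d\times\R$ and $(u,b)\neq0$, such that
  \begin{align}
  |x|<r \ \mbox{ and }\ \ell(x)<0\quad&\Longrightarrow\quad x\in B,
  \label{L1}\\
  |x|>r \ \mbox{ and }\ x\in B\quad&\Longrightarrow\quad\ell(x)\leq0.
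  \label{L2}
  \end{align}
A nonzero linear combination of elements of $\L(r)$ with nonnegative
coefficients belongs to $\L(r)$. If $\ell_n\in\L(r_n)$, $r_n\ra r>0$ and
$\ell_n\ra\ell\neq0$, then $\ell\in\L(r)$. When taking limits we
normalize by $|u|^2+b^2=1$, so that convergent subsequences exist.

\begin{lemma}\label{lem-3}
Assume that, for a dense set of radii $r$, the set $B_r$ coincides with
a cap up to a $\sigma$-null set. Then for every $r>0$ the set $\L(r)$ is
nonempty and $B_r$ is a cap.
\end{lemma}

\noindent{\bf Proof.} First let $r$ belong to the dense set. If
$\alpha_B(r)=1$, then $D_r\subset B$ and $-1\in\L(r)$. If
$\alpha_B(r)=0$, the connected set $\inn B$ misses $rS$. Then either
$B\subset D_r$ and $1\in\L(r)$, or $B$ and $D_r$ are separated by a
hyperplane, which also gives an element of $\L(r)$.

If $0<\alpha_B(r)<1$, then $B\cap rS$ agrees up to a null set with
$Q=\{x\in rS:\<x,u\>\leq b\}$, where $u\in S$ and $|b|<r$. Since $B$ is
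closed and $\inn B$ is open,
  $$(\inn B)\cap rS\subset Q\subset B.$$
By \eqref{hull}, the function $\ell(x)=\<x,u\>-b$ satisfies \eqref{L1},
and $bu\in B$. Suppose that $x\in\inn B$, $|x|>r$ and $\ell(x)>0$. The
segment from $bu$ to $x$ crosses $rS$ at a point of $\inn B$ where
$\ell>0$, which is impossible. This proves \eqref{L2} for interior
points, and hence for all points of $B$. So $\ell\in\L(r)$.

Now let $r>0$ be arbitrary. Take radii $r_n<r$ in the dense set with
$r_n\ra r$, and $\ell_n\in\L(r_n)$ with $\ell_n\ra\ell\neq0$. Then
$\ell\in\L(r)$. Using \eqref{L1} for $\ell$ and \eqref{L2} for $\ell_n$,
we obtain
  $$\{\ell<0\}\cap rS\ \subset\ B\cap rS\ \subset\ \{\ell\leq0\}\cap rS.$$
If the set on the left is nonempty, its closure is the set on the right.
Otherwise the set on the right has at most one point. In both cases
$B_r$ is a cap. \fin

\begin{lemma}\label{lem-4}
Assume that $B$ satisfies condition {\rm(b)} of Theorem \ref{thm-3}. For
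every $a\in\R$ there is $u\in S$ such that $H=\{\<x,u\>\geq a\}$
satisfies $\mu(H\cap B)=\Lambda(H,B)$ for all radial measures $\mu$.
\end{lemma}

\noindent{\bf Proof.} We always have $\mu(H\cap B)\geq\Lambda(H,B)$. If
$B$ is a centered ball, any $u$ will do. If $B\subset\{\<x,u\>\leq a\}$
for some $u\in S$, then $\mu(H\cap B)=0$ for this $u$. We exclude these
two cases.

For $\ell(x)=\<x,u\>-b$, put $\tau(\ell)=b-a|u|$. Let $I_+$ (resp.
$I_-$) be the set of $r>0$ for which $\L(r)$ contains an $\ell$ with
$\tau(\ell)\geq0$ (resp. $\tau(\ell)\leq0$). Both sets are closed in
$(0,\infty)$, and by Lemma \ref{lem-3} they cover it.

For large $r$ the constant function $1$ belongs to $\L(r)$, and
$\tau(1)=-1$. So $I_-\neq\emptyset$. Next take $r_n\ra0$ and
$\ell_n\in\L(r_n)$ with $\ell_n\ra\ell\neq0$. By \eqref{L2},
$\ell\leq0$ on $B$. If $u=0$ this means $b>0$. If $u\neq0$ it implies
$b/|u|>a$, by the second exclusion above. Thus $\tau(\ell)>0$, so
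$\tau(\ell_n)>0$ for large $n$, and $I_+\neq\emptyset$.

By connectedness there is $t\in I_+\cap I_-$. On a segment joining
suitable elements of $\L(t)$ we find an $\ell$ with $\tau(\ell)=0$. This
segment does not pass through $0$. Indeed, if some $\ell'$ and $-\ell'$
were both in $\L(t)$, then \eqref{L1} would give $D_t\subset B$, and
\eqref{L2} would give $B\setminus D_t\subset\{\ell'=0\}$; hence $B=D_t$,
which was excluded. So $\ell\in\L(t)$, and $\tau(\ell)=0$ forces
$u\neq0$. After scaling, $\ell(x)=\<x,u\>-a$ with $u\in S$.

Let $H=\{\ell\geq0\}$. For $r<t$, \eqref{L1} gives $H_r\cup B_r=S$, so
that $\alpha_{H\cap B}(r)=\alpha_H(r)+\alpha_B(r)-1$. For $r>t$,
\eqref{L2} gives $\alpha_{H\cap B}(r)=0$. Therefore
$\mu(H\cap B)\leq\Lambda(H,B)$. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm-3}.} Assume (b). Choose $a$ with
$\mu\{x_1\geq a\}=\mu(A)$, and take $H$ from Lemma \ref{lem-4}. By
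Theorem \ref{thm-general},
$\mu(A\cap B)\geq\Lambda(H,B)=\mu(H\cap B)$, which is (a).

Assume (a). Since $\partial B$ is Lebesgue null, we have
$\alpha_{\partial B}(R)=0$ for almost every $R$. By Lemma \ref{lem-3},
it suffices to show that for such $R$ the set $B_R$ is a cap up to a
null set. We may suppose that $m=\alpha_B(R)$ lies in $(0,1)$.

For each large integer $k$, cover the compact set $B_R$ by finitely many
small open caps whose union has measure less than $m+1/k$. The
complement of each of them corresponds to the trace on $RS$ of a closed
half-space. Let $A^k$ be the intersection of these half-spaces. Then
$\alpha_{A^k}$ is continuous, $\alpha_{A^k}(R)>1-m-1/k$, and the compact
set $A^k\cap B$ misses $RS$. Choose a radial measure $\mu_k$ for which
$|x|$ lies, with probability at least $1-1/k$, in a sufficiently small
neighborhood of $R$. We can arrange that
  $$\mu_k(A^k)\geq1-m-2/k,\qquad\mu_k(A^k\cap B)\leq1/k,$$
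and that $\mu_k$ converges weakly to the uniform measure on $RS$.

By (a) there are half-spaces $H^k=\{\<x,u_k\>\geq a_k\}$, $u_k\in S$,
satisfying the same two inequalities. Along a subsequence, $u_k\ra u$
and $a_k\ra a\in[-\infty,\infty]$. Let
$Q=\{\theta\in S:R\<\theta,u\>\geq a\}$. The measure of a cap depends
continuously on its height, so
  $$\sigma(Q)=\lim_k\mu_k(H^k)\geq1-m.$$
In particular $a<\infty$. For real $a'>a$, the bounded open set
$O=\{x\in\inn B:\<x,u\>>a'\}$ is contained in $H^k\cap B$ for large $k$.
By weak convergence, $\alpha_O(R)\leq\liminf_k\mu_k(O)=0$. Letting
$a'\downarrow a$ and using $\alpha_{\partial B}(R)=0$, we get
$\sigma(Q\cap B_R)=0$. Since $\sigma(Q)+\sigma(B_R)\geq1$, the set $B_R$
coincides with $S\setminus Q$ up to a null set. \fin

\begin{remark}
The product bound \eqref{LL} is more rigid. Suppose that, for a convex
body $B$ and a single radial measure $\mu$, we have
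$\mu(A\cap B)\geq\mu(A)\mu(B)$ for all convex $A\ni0$. Then $B$ is a
centered ball. Indeed, the function $f(\theta)=\nu\{r:r\theta\in B\}$
has mean $\mu(B)$ on $S$. Testing on thin circular cones with vertex $0$
gives $f\geq\mu(B)$ a.e., and hence $f=\mu(B)>0$ a.e. This forces
$0\in\inn B$, since otherwise $f$ vanishes on an open hemisphere. The
radial function of $B$ is then continuous and a.e. constant.
\end{remark}

\section{The Gaussian case of Theorem \ref{thm-1}}

For $\mu=\gamma_d$ and a centered ball, Theorem \ref{thm-1} measures
both the gain in \eqref{correl} above measure $1/2$ and the possible
loss below it. Let $\varphi$ and $\Phi$ be the standard normal density
and distribution function, and let $g_k$ be the density of the $\chi^2$
law with $k$ degrees of freedom.

\begin{corollary}
Let $d\geq6$, $\varrho>0$, and let $A\subset\R^d$ be convex with
$\gamma_d(A)=\Phi(t)$, $t\in\R$. Then
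  \begin{equation}\label{gauss}
  \gamma_d(A\cap D_\varrho)-\gamma_d(A)\gamma_d(D_\varrho)\geq
  t\varphi(t)\,g_{d-1}(\varrho^2)-\frac{3}{4\pi(d-5)}.
  \end{equation}
Moreover, as $d\ra\infty$, the infimum over all convex sets $A$ and all
radii $\varrho$ satisfies
  $$\inf_{A,\varrho}\big[\gamma_d(A\cap D_\varrho)
  -\gamma_d(A)\gamma_d(D_\varrho)\big]
  =-\frac1{2\pi\sqrt{2{\rm e}d}}+O\Big(\frac1d\Big).$$
\end{corollary}

\noindent{\bf Proof.} By Theorem \ref{thm-1}, the minimum of the left
hand side of \eqref{gauss} for given $t$ is attained at
$A=\{x_1\leq t\}$. Put $k=d-1$, and let $G$ be the distribution function
with density $g_k$. The minimum equals
  $$\Delta=\int_\R\big({\bf 1}_{\{x\leq t\}}-\Phi(t)\big)\,
  G(\varrho^2-x^2)\,\varphi(x)\,\d x.$$
By Fourier inversion, $g_k$ is continuously differentiable on $\R$ and
  $$\|g_k'\|_\infty\leq\frac1{2\pi}\int_\R|y|(1+4y^2)^{-k/4}\,\d y
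  =\frac1{2\pi(d-5)}.$$
Taylor's formula gives
  $$\big|G(\varrho^2-x^2)-G(\varrho^2)+x^2g_k(\varrho^2)\big|
  \leq\frac{x^4}{4\pi(d-5)}.$$
Since $\int_{-\infty}^t(x^2-1)\varphi(x)\,\d x=-t\varphi(t)$ and
$\int_\R x^4\varphi(x)\,\d x=3$, we obtain
  $$\big|\Delta-t\varphi(t)g_k(\varrho^2)\big|\leq\frac3{4\pi(d-5)},$$
which proves \eqref{gauss}. Finally,
$\min_t t\varphi(t)=-(2\pi{\rm e})^{-1/2}$, and by Stirling's formula
$\max g_k=g_k(k-2)=(4\pi d)^{-1/2}\big(1+O(1/d)\big)$. Minimizing over
$t$ and $\varrho$ gives the second assertion. \fin

\end{document}
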